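# Multi-Issue Negotiation with Deadlines and Small Uncertainty: When the Package Deal Is Robust

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies negotiation over $m$ divisible issues between two agents who have additive utilities, a deadline and discount factors, and who alternate in offering complete packages. With complete information, this *package deal procedure* is Pareto optimal and gives each agent at least what issue-by-issue negotiation does. We determine when it is robust to a small amount of private information.

Suppose that the agents' types are independent, that each agent has at most $r$ types, and that every weight is commonly known to lie within a factor $e^{\varepsilon}$ of a reference value, where $\varepsilon\le 1/10$. Let $H=\varepsilon\min\{m,\ln r\}$. We show that in every perfect Bayesian equilibrium, every type of each agent receives at least $\exp(-7\varepsilon-28H)$ times that agent's complete information utility at the reference weights. This holds for all priors, deadlines and discount factors. Conversely, we construct instances with one-sided uncertainty in which an equilibrium leaves the uninformed agent only a fraction $O(H^{-1/3})$ of this utility. As $\varepsilon\to0$, the worst-case fraction tends to one if and only if $H\to0$, and to zero if and only if $H\to\infty$.

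## 1. Introduction

Agents who must settle several issues have to choose a procedure for doing so. Two basic choices are:

- *Package deal*: every offer divides all the issues, and is accepted or rejected as a whole.
- *Issue-by-issue negotiation*: each issue is settled in its own negotiation, and these run in parallel.

Fatima, Wooldridge, and Jennings (2006) compare such procedures for agents with deadlines and discount factors. With complete information, the package deal is Pareto optimal, and neither agent does better issue by issue. They state the same conclusions for agents who are uncertain about each other's weights, on the basis of one particular strategy profile.

However, bargaining games with private information usually have many equilibria, and a system designer who selects a procedure cannot also select the equilibrium. Moreover, preferences are never known exactly. The designer therefore needs to know *how accurately the agents must know each other's preferences for the complete information analysis to be reliable in every equilibrium*.

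One might expect that an error of $\varepsilon$ in the weights changes utilities by $O(\varepsilon)$. The usual argument does not show this. A proposer can make its offer acceptable to all types by conceding an extra $\varepsilon$. But its bargaining power comes from the amount that perishes in one round, and for patient agents this is far smaller than $\varepsilon$. The errors accumulate over the rounds, and the resulting bound is vacuous.

We show that the expectation is false, and identify the quantity that replaces $\varepsilon$. With $m$ issues and $r$ types per agent, it is
$$H=\varepsilon\min\{m,\ln r\}.$$
For additive utilities, independent types and $\varepsilon\le1/10$, we make three contributions.

1. *A guarantee for every equilibrium.* Even with uncertainty on both sides, every type keeps a fraction $\exp(-7\varepsilon-28H)$ of the complete information utility (Theorem 1). Thus, for a fixed number of issues, the loss is $O(\varepsilon)$ however many types there are and however patient the agents are.

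2. *Failure under arbitrarily small uncertainty.* For every $\varepsilon$, there are instances with one-sided uncertainty in which the uninformed agent gets at least an eighth of the total value issue by issue, but almost nothing in an equilibrium of the package deal. Almost all that it loses can be wasted through delay (Theorem 2).

3. *The threshold.* The two results meet in both $m$ and $r$ (Theorem 3), as Table 1 shows.

| Regime, as $\varepsilon\to0$ | Worst-case fraction of the complete information utility |
|---|---|
| $H\to0$ | Tends to $1$ |
| $H$ bounded away from $0$ and $\infty$ | Bounded away from $0$ and $1$ |
| $H\to\infty$ | Tends to $0$ |

Table 1: A summary of results. The worst case is over instances and equilibria.

Section 2 describes the complete information setting. Section 3 proves the guarantee. Section 4 constructs the bad equilibria and derives the threshold. Section 5 discusses related work and Section 6 concludes. Appendix A lists the main notation.

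## 2. Multi-Issue Negotiation with Complete Information

Agents $a$ and $b$ divide $m$ pies in at most $n$ rounds. Pie $c$ has discount factor $0<\delta_c\le1$. The vector of pie sizes in round $t\le n$ is $D_t=(\delta_c^{t-1})_{c=1}^m$. Put $D_{n+1}=0$ and $E_t=D_t-D_{t+1}$. Inequalities, minima and positive parts of vectors are taken coordinatewise. Note that $E_{t+1}\le E_t$ whenever $t+1<n$.

In the package deal the agents take turns to propose, and either may start. An offer in round $t$ is a bundle $x\in[0,D_t]$ for $a$, with $b$ receiving $D_t-x$. If the responder accepts, the utilities are $k^a\cdot x$ and $k^b\cdot(D_t-x)$, where $k^a$ and $k^b$ are vectors of positive weights. If it rejects, the next round begins. A rejection in round $n$ gives both agents zero. There is no separate option of quitting.

With complete information, backward induction gives the following offers (Fatima et al., 2006, Theorems 1 and 3). Put $x^{n+1}=0$. The offer $x^t$ maximises the proposer's utility subject to giving the responder exactly its utility from $x^{t+1}$ in round $t+1$. This offer can be taken to be *greedy*. That is, list the issues in decreasing order of $k^b_c/k^a_c$, with ties broken in a fixed way. Then $b$'s bundle $y^t=D_t-x^t$ contains whole pies up to some position, part of the next pie, and nothing else. Agreement is reached on $x^1$, which is Pareto optimal.

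Write $u_t=k^a\cdot x^t$. Since $a$ can always offer $x^{t+1}+E_t$,
$$u_t\ge u_{t+1}+k^a\cdot E_t\ \text{ if $a$ proposes},\qquad u_t=u_{t+1}\ \text{ if $b$ proposes}.\tag{1}$$
We call $u_1$ and $k^b\cdot y^1$ the agents' *benchmark utilities*.

In issue-by-issue negotiation the weights play no strategic role. Each pie is divided as in single-issue bargaining (Ståhl, 1972), so an agent receives the bundle $\sum E_t$, summed over the rounds in which it proposes. By (1), this is worth no more than its benchmark utility.

## 3. Multi-Issue Negotiation with Two-Sided Uncertainty about Utilities

Now $a$'s weight vector $p$ and $b$'s weight vector $q$ are private. They are drawn independently from finite sets $P$ and $Q$, each of size at most $r$, according to commonly known priors with full support. The vectors $k^a$ and $k^b$ become *reference weights*. The instance has *uncertainty* $\varepsilon$ if
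$$e^{-\varepsilon}k^a\le p\le e^{\varepsilon}k^a\quad(p\in P),\qquad e^{-\varepsilon}k^b\le q\le e^{\varepsilon}k^b\quad(q\in Q).$$
Throughout, $0<\varepsilon\le1/10$.

An *equilibrium* is a perfect Bayesian equilibrium (Fudenberg & Tirole, 1991), possibly in mixed strategies. At every public history there is a belief about each agent, shared by all types of its opponent, and every type acts optimally given this belief. The belief about an agent changes only when that agent moves. It then follows Bayes' rule whenever possible (almost everywhere, if the agent mixes over a continuum of offers). The *support* at a history is the set of types of $b$ to which $a$ assigns positive probability.

### 3.1 Averaging over Types

We will track an average over the support that ignores the posterior probabilities. The first lemma supplies an average that changes little in total as the support shrinks.

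Let $d(q,q')=\max_c|\ln(q_c/q'_c)|$. Call $f:Q\to[0,\infty)$ *regular* if $f(q)\le e^{d(q,q')}f(q')$ for all $q,q'\in Q$.

**Lemma 1** *Every nonempty $S\subseteq Q$ can be assigned a probability distribution $\mu_S$ on $S$ and a number $1\le Z(S)\le\min\{|S|,16^m\}$ with the following property. If $\emptyset\ne S'\subseteq S$, then $\theta=(Z(S')/Z(S))^{5\varepsilon}\le1$, and every regular $f$ satisfies*
$$\theta\,\mathbb E_{\mu_{S'}}f\le\mathbb E_{\mu_S}f\le\theta^{-1}\,\mathbb E_{\mu_{S'}}f .$$

**Proof:** Identify $q$ with the point $(\ln(q_c/k^b_c))_c$ of the cube $[-\varepsilon,\varepsilon]^m$. Partition this cube into $4^m$ *children*, each with a quarter of its side. Repeat down to a depth at which each cube contains at most one type. For a cube $v$ at that depth put $Z_v=|S\cap v|$. For any other cube put
$$Z_v=\sum_{w\text{ a child of }v}z_w,\qquad z_w=\sqrt{Z_w}.$$
These numbers are monotone in $S$. By induction, $1\le Z_v\le\min\{|S\cap v|,16^m\}$ if $S$ meets $v$, and $Z_v=0$ otherwise. Let $Z(S)$ be the value at the root. To sample from $\mu_S$, descend from the root, moving from $v$ to its child $w$ with probability $z_w/Z_v$.

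Use primes for the quantities defined by $S'$. We claim that if $S'$ meets a cube $v$ of side $s$, then the two descents from $v$ can be coupled so that their endpoints $q,q'$ satisfy
$$\mathbb E\,d(q,q')\le2s(1-Z'_v/Z_v).$$
At the bottom level this is trivial. Otherwise, since $z'_w/Z_v\le\min\{z_w/Z_v,\ z'_w/Z'_v\}$, we can send both descents into $w$ with probability $z'_w/Z_v$. There we couple them inductively, at expected distance at most $(s/2)(1-(z'_w/z_w)^2)\le s(1-z'_w/z_w)$. These events contribute at most
$$\sum_{w:\,z'_w>0}\frac{z'_w}{Z_v}\,s\Big(1-\frac{z'_w}{z_w}\Big)\le s\sum_w\frac{z_w-z'_w}{Z_v}=s\Big(1-\frac{Z'_v}{Z_v}\Big).$$
With the remaining probability $1-Z'_v/Z_v$ the distance is at most $s$. This proves the claim. At the root it gives $\mathbb E\,d\le4\varepsilon\ln(Z(S)/Z(S'))$.

A regular $f$ that is not identically zero has $\max f\le e^{2\varepsilon}\min f$. Hence Jensen's inequality, with weights proportional to $f(q')$, gives
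$$\mathbb E f(q)\ge\mathbb E\big[e^{-d}f(q')\big]\ge\exp\big(-e^{2\varepsilon}\,\mathbb E\,d\big)\,\mathbb E f(q')\ge\theta\,\mathbb E f(q'),$$
because $4e^{2\varepsilon}\le5$. Exchanging $q$ and $q'$ gives the other inequality. $\square$

### 3.2 Making Tradeoffs

In this subsection, $q$ is any vector between $e^{-\varepsilon}k^b$ and $e^{\varepsilon}k^b$. For $\ell\ge0$ define
$$F_t^q(\ell)=\max\{k^a\cdot x:\ x\in[0,D_t],\ q\cdot x\le\ell\}.$$
This is the reference utility that $a$ can obtain at a cost of $\ell$ to $b$. It is continuous and nondecreasing, with $F^q_t(0)=0$. The next two lemmas bound the error made in one round by a multiple of what is at stake in that round.

**Lemma 2** *If $a$ proposes in round $t$, then*
$$F_t^q(\ell+q\cdot E_t)\ge\min\{F_{t+1}^q(\ell),u_{t+1}\}+e^{-2\varepsilon}(u_t-u_{t+1}).$$

**Proof:** Let $w=(y^t-y^{t+1})^+$ and $z=(y^{t+1}-y^t)^+$. Since $k^b\cdot y^t=k^b\cdot y^{t+1}$, we have $k^b\cdot w=k^b\cdot z$. Also $x^t=x^{t+1}+(E_t-w)+z$.

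If $w_c>0$, then $y^{t+1}$ contains the whole of pie $c$. Otherwise greediness would give $y^t\ge y^{t+1}$, strictly at $c$, contradicting their equal values. Thus $w\le E_t$. Greediness also gives a number $\xi$ such that $k^b_c\ge\xi k^a_c$ wherever $y^{t+1}_c>0$, and $k^b_c\le\xi k^a_c$ wherever $x^{t+1}_c>0$.

Choose $x\in[0,D_{t+1}]$ with $q\cdot x\le\ell$ and $k^a\cdot x=\min\{F^q_{t+1}(\ell),u_{t+1}\}$. Since $k^a\cdot x\le u_{t+1}$, there is a vector $z'$ with
$$0\le z'\le(x^{t+1}+z-x)^+,\qquad k^a\cdot z'=k^a\cdot z.$$
Then $x+z'\le D_{t+1}$, and
$$(k^b-\xi k^a)\cdot z'\le(k^b-\xi k^a)^+\cdot(x^{t+1}+z)=(k^b-\xi k^a)\cdot z .$$
So $k^b\cdot z'\le k^b\cdot z=k^b\cdot w$, and therefore $e^{-2\varepsilon}q\cdot z'\le q\cdot w$.

It follows that $x+(E_t-w)+e^{-2\varepsilon}z'$ lies in $[0,D_t]$ and has $q$-value at most $\ell+q\cdot E_t$. Its $k^a$-value is at least $k^a\cdot x+e^{-2\varepsilon}(u_t-u_{t+1})$. $\square$

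**Lemma 3** *Let $x\in[0,D_t]$, $p\in P$ and $0\le v\le k^a\cdot D_{t+1}$. Suppose that $p\cdot x\ge p\cdot x'$ for every $x'\in[0,D_{t+1}]$ with $F^q_{t+1}(q\cdot x')<v$. Then*
$$F^q_t(q\cdot x)\ge v-(e^{2\varepsilon}-1)\,k^a\cdot E_t .$$

**Proof:** We may assume $v>0$, and it suffices to prove the bound with any $v'\in[0,v)$ in place of $v$. By continuity there is $x^*\in[0,D_{t+1}]$ with $k^a\cdot x^*=F^q_{t+1}(q\cdot x^*)=v'$. Write $x=\hat x+w$, where $\hat x=\min\{x,D_{t+1}\}$ and $0\le w\le E_t$. If $q\cdot\hat x\ge q\cdot x^*$, then $F^q_t(q\cdot x)\ge v'$ and we are done.

Otherwise, choose $0\le z\le(x^*-\hat x)^+$ with $q\cdot(\hat x+z)=q\cdot x^*$. The hypothesis applies to $x'=\hat x+z$ and gives $p\cdot w\ge p\cdot z$. Hence $k^a\cdot z\le e^{2\varepsilon}k^a\cdot w$. The bundle $x^*-z+w$ lies in $[0,D_t]$, has the same $q$-value as $x$, and has $k^a$-value at least $v'-(e^{2\varepsilon}-1)k^a\cdot w$. $\square$

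### 3.3 The Package Deal Procedure

**Theorem 1** *Consider an instance with uncertainty $\varepsilon\le1/10$, $m$ issues and at most $r$ types per agent. In every equilibrium of the package deal, every type of each agent has expected utility at least $g$ times that agent's benchmark utility, where*
$$g=e^{-7\varepsilon}\min\{r,16^m\}^{-10\varepsilon}\ \ge\ \exp(-7\varepsilon-28H).$$

**Proof:** By symmetry it suffices to consider $a$. Fix an equilibrium. At a history $h$ in round $t$, define the *loss* $L_h(q)$ of type $q$ to be $q\cdot D_t$ minus its expected utility. A type can copy the strategy of any other type and obtain the same expected bundle. Hence $L_h$ is regular. Each coordinate of $q$ is also regular. Put
$$q_S=\mathbb E_{\mu_S}q,\qquad V_S(h)=F_t^{q_S}\big(\mathbb E_{\mu_S}L_h\big).$$
By Lemma 1, if $x$ is feasible in the maximisation defining $V_{S'}(h)$, then $\theta^2x$ is feasible in the one defining $V_S(h)$. Thus
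$$V_S(h)\ge\big(Z(S')/Z(S)\big)^{10\varepsilon}\,V_{S'}(h)\qquad(\emptyset\neq S'\subseteq S).\tag{2}$$

Let $\gamma=1+e^{-2\varepsilon}-e^{2\varepsilon}$. For $\varepsilon\le1/10$ we have $e^{-6\varepsilon}\le\gamma\le1$. Let $\lambda(S)=\gamma Z(S)^{-10\varepsilon}$. Let $\zeta_t=(e^{2\varepsilon}-1)k^a\cdot E_t$ for $t<n$, and $\zeta_t=0$ for $t\ge n$.

We prove three claims by backward induction. Each concerns every history $h$ at the start of round $t$, on or off the equilibrium path, with support $S$.

- (i) If $a$ proposes, then every offer $x$ with $F^{q_S}_t(q_S\cdot x)<\lambda(S)u_t$ is accepted with probability one by all types in $S$.
- (ii) If $a$ proposes, then $V_S(h)\ge\lambda(S)u_t$.
- (iii) If $b$ proposes, or $t=n+1$, then $V_S(h)\ge\lambda(S)u_t-\zeta_t$.

Claim (iii) is trivial for $t\ge n$, since then $u_t=0$.

*Agent $a$ proposes.* Let $hx$ be the history after the offer $x$. Suppose that the set $S'\subseteq S$ of types that reject with positive probability is nonempty. Rejection leads to a history $h'$ with support $S'$, and $L_{hx}(q)=L_{h'}(q)+q\cdot E_t$ for $q\in S'$.

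By (1) and the monotonicity of $E_t$, we have $\zeta_{t+1}\le(e^{2\varepsilon}-1)(u_t-u_{t+1})$. So Lemma 2 and claim (iii) at $h'$ give
$$V_{S'}(hx)\ge\lambda(S')u_{t+1}+\gamma(u_t-u_{t+1})\ge\lambda(S')u_t.$$
By (2),
$$V_S(hx)\ge\lambda(S)u_t.\tag{3}$$
Every type has the option of accepting, so $L_{hx}(q)\le q\cdot x$. Hence (3) implies $F^{q_S}_t(q_S\cdot x)\ge\lambda(S)u_t$. This proves (i).

Now let $x$ be optimal for some type of $a$, and suppose that all types in $S$ accept it with probability one. If (3) failed, we would have $F_t^{q_S}(q_S\cdot x)<\lambda(S)u_t$. Then $x\ne D_t$, and by (i) a slightly larger bundle would also be accepted. This contradicts optimality. So (3) holds for almost every offer that $a$ makes. For fixed $S$, inequality (3) is a lower bound on $\mathbb E_{\mu_S}L_{hx}$. Averaging this bound over $a$'s offers gives (ii).

*Agent $b$ proposes and $t<n$.* Choose an offer $x$ after which the support is some $S'\subseteq S$, and which is optimal for all types in $S'$. Almost every equilibrium offer has these properties. Let $\pi$ be the probability, under $b$'s belief, that $a$ accepts. Let $h'$ be the history after rejection. It has support $S'$ even if $\pi=1$. For $q\in S'$,
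$$L_h(q)=\pi\,q\cdot x+(1-\pi)\big(L_{h'}(q)+q\cdot E_t\big).\tag{4}$$

Since $u_t=u_{t+1}$, claim (ii) at $h'$ gives
$$F_t^{q_{S'}}\big(\mathbb E_{\mu_{S'}}L_{h'}+q_{S'}\cdot E_t\big)\ge\lambda(S')u_t .$$
If $\pi>0$, some type $p$ accepts $x$. That type could instead reject and make any offer covered by claim (i) at $h'$. So Lemma 3 gives
$$F_t^{q_{S'}}(q_{S'}\cdot x)\ge\lambda(S')u_t-\zeta_t .$$
As $F_t^{q_{S'}}$ is monotone, (4) yields $V_{S'}(h)\ge\lambda(S')u_t-\zeta_t$. Now (2) gives (iii), and the induction is complete.

Finally, we may assume $u_1>0$. Let $t\in\{1,2\}$ be the first round in which $a$ proposes, so that $u_t=u_1$. Agent $a$ can ensure that this round is reached. By (i), it can then secure a bundle with any $k^a$-value below $\lambda(S)u_1$. So every type of $a$ obtains at least $e^{-\varepsilon}\gamma\min\{r,16^m\}^{-10\varepsilon}u_1\ge gu_1$. $\square$

### 3.4 Comparing the Procedures

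**Corollary 1** *Under the assumptions of Theorem 1, every equilibrium of the package deal has the following properties.*

1. *Every type receives at least $e^{-\varepsilon}g$ times its utility from issue-by-issue negotiation with the same first mover.*
2. *No package gives a type of $a$ and a type of $b$ each more than $e^{\varepsilon}/g$ times its expected equilibrium utility.*

**Proof:** By (1), a type values its issue-by-issue bundle at no more than $e^{\varepsilon}$ times the benchmark utility. This gives the first part. A package violating the second part would, at the reference weights, give both agents more than their benchmark utilities. This contradicts the Pareto optimality of $x^1$. $\square$

## 4. Multi-Issue Negotiation with One-Sided Uncertainty about Utilities

We now show that the dependence on $m$ and $r$ is necessary, even when only $b$ has private information.

**Theorem 2** *There is an absolute constant $C$ with the following property. For every $0<\varepsilon\le1/10$ and $0<\rho<1$, there is an instance with uncertainty $\varepsilon$ in which $a$ has one type, $b$ has $r$ equally likely types, and*
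$$\ln r\le C\Big(\frac{1-\rho}{\rho\varepsilon}+\ln\frac1\varepsilon\Big),\qquad m\le\frac{C}{\rho^2}\Big(\frac{1-\rho}{\rho\varepsilon}+\ln\frac1\varepsilon\Big).$$
*Each type's weights sum to one. Agent $a$'s benchmark utility $u_1$ equals its issue-by-issue utility and is at least $1/8$. The package deal has an equilibrium in which $a$ receives exactly $\rho u_1$. This equilibrium can be chosen so that no agreement occurs until a fraction $(1-\rho)u_1-\varepsilon$ of every pie has perished.*

The idea is as follows. Each type of $b$ finds a different half of the issues slightly cheaper to concede. Agent $a$ repeatedly draws a small random set of types, and $b$ names one of them. Agent $a$ then asks for a small bundle tailored to the named type. The other types wait, because they expect a tailored offer soon. A greedier demand attracts too few of them to be worthwhile. The process can continue for a number of rounds proportional to $\ln r$.

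Sections 4.1 to 4.4 give the proof.

### 4.1 The Instance

Set
$$\eta=\varepsilon/3,\qquad\alpha=\rho/10,\qquad\phi=\eta\alpha/8,\qquad K=256/\alpha .$$
Let $n$ be the least even integer that is at least $8/(\phi\eta\alpha)$. Put $\Delta=\alpha/(2n)$ and $s_0=8nK/\alpha$. All issues have discount factor $\delta=1-1/(2n)$, and $a$ proposes in the odd rounds.

All reference weights equal $1/m$, and $a$'s only type is $k^a$. Its utility from $x$ is the *size* $|x|=\frac1m\sum_cx_c$. Write $\langle x,y\rangle=\frac1m\sum_cx_cy_c$.

For $t<n$ let $\sigma_t=\delta^{t-1}-\delta^t$, which lies in $[1/(4n),1/(2n)]$. Since the reference weights are equal, $u_t$ is the sum of $\sigma_s$ over the odd $s$ with $t\le s<n$. So $u_1$ is $a$'s issue-by-issue utility, $1/8\le u_1\le1/4$, and $u_t\le\delta^{t-1}/4$. Define
$$U_t=\frac{u_t}{1-\eta},\qquad W_t=\frac{u_t}{1-2\eta},\qquad A_0=\rho u_1,$$
$$J=5n(U_1-A_0)+1,\qquad r=1+\lceil s_0e^{4\phi J}\rceil .$$
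Let $m$ be the least even integer greater than $8K^2\ln r$. The stated bounds on $r$ and $m$ follow from $\phi n\le16/(\eta\alpha)$, $U_1-A_0\le(1-\rho+2\eta)/4$ and $\ln s_0=O(\ln(1/(\rho\varepsilon)))$.

Choose $\chi_0,\dots,\chi_{r-1}\in\{-1,1\}^m$, each with coordinate sum zero, such that $|\langle\chi_i,\chi_j\rangle|\le1/K$ for $i\ne j$. To see that these exist, draw $r$ uniform vectors in $\{-1,1\}^{m/2}$ and append to each its negative. By Hoeffding's inequality, a given pair fails with probability at most $2e^{-m/(4K^2)}<2/r^2$.

Type $j$ of $b$ has weights
$$q_j=(\mathbf 1-\eta_j\chi_j)/m,\qquad\text{where }\eta_0=2\eta\text{ and }\eta_j=\eta\text{ for }j\ne0 .$$
These sum to one and lie within a factor $e^\varepsilon$ of $1/m$. We call the types $j\neq0$ *ordinary*.

The *cost* of $x$ to type $j$ is $q_j\cdot x=|x|-\eta_j\langle\chi_j,x\rangle$. This is at least $(1-\eta_j)|x|$, with equality if $x$ is supported where $\chi_j=1$. We then say that $x$ is *tailored* to $j$. The vector $v_j=\mathbf 1+\chi_j$ is tailored to $j$ and has size one. Since $2W_t<\delta^{t-1}$, the bundle $Bv_j$ is feasible in round $t$ whenever $0\le B\le W_t$.

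As in Section 3, each type of $b$ minimises its loss. Seen from round $t$, agreement on $x$ in round $s$ gives type $j$ the loss $\delta^{t-1}-\delta^{s-1}+q_j\cdot x$.

**Lemma 4** *Let $A\ge\alpha$ and $x\in[0,1]^m$ with $|x|\le2A$. At most $K$ types have $\langle\chi_i,x\rangle\ge A/8$, and at most $K$ have $\langle\chi_i,x\rangle\le-A/8$.*

**Proof:** Suppose that $k\ge1$ types satisfy the same one of these inequalities. Apply the Cauchy–Schwarz inequality to the sum of their vectors, using $\langle x,x\rangle\le2A$. This gives $(kA/8)^2\le2A(k+k^2/K)$. Since $A/128\ge2/K$, we obtain $2k/K\le1+k/K$, so $k\le K$. $\square$

### 4.2 Play after a Type Is Revealed

A *surprise* is a move of $b$ that has probability zero under $a$'s current belief. Every surprise sends play immediately to regime $0$, where the regimes are as follows.

> REGIME $j$: Agent $a$ is certain that $b$ has type $j$. In round $t$, the proposer ($a$ or type $j$) offers $\frac{u_t}{1-\eta_j}v_j$. Agent $a$ accepts $x$ if and only if $|x|\ge u_t/(1-\eta_j)$. Type $j$ accepts $x$ if and only if $q_j\cdot x\le u_t$.

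**Lemma 5** *Suppose that, in an even round $t$, either play is in regime $0$ or $b$ makes a surprise offer. Then the loss of type $i$ is at least $(1-\eta_i)W_t$, which is at least $u_t$.*

**Proof:** In regime $0$, an agreement in round $s\ge t$ has size at least $W_s$. Pairing each odd round with the preceding even round shows that $u_t-u_s\le(\delta^{t-1}-\delta^{s-1})/2$. Since $(1-\eta_i)/(1-2\eta)\le2$,
$$\delta^{t-1}-\delta^{s-1}+(1-\eta_i)W_s\ge(1-\eta_i)W_t .$$
Failure to agree gives the larger loss $\delta^{t-1}$. $\square$

The strategies of regime $j$ are the backward induction strategies for the weights $k^a$ and $q_j$. By Lemma 5, the switch to regime $0$ after a surprise creates no profitable deviation for $j$. So they are optimal.

Throughout the construction, types outside the current support play best responses. These exist, because the bound in Lemma 5 is attained by offering $W_tv_i$, and there will be only finitely many offers that are not surprises.

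> DISCLOSURE AT LEVEL $B$ (in an even round $t$, with $0<B\in[U_t,W_t]$): Each ordinary type $j$ in the support offers $Bv_j$. Type $0$, if it is in the support, offers $W_tv_0$. Play enters the regime of the revealed type, in which $a$ accepts.

These offers are optimal. An ordinary type loses $(1-\eta)B$. Every other listed offer has size at least $B$, and a surprise loses at least $(1-\eta)W_t$. Type $0$ loses $u_t$. Copying an ordinary type would cost it at least $(1-2\eta/K)U_t\ge u_t$, and Lemma 5 again covers surprises.

### 4.3 The Screening Phase

A state of this phase consists of a *level* $A$, a *pool* $T$ of ordinary types, and a *candidate* $j\notin T$ with a weight $\omega\ge0$. Agent $a$'s belief is proportional to weight $1$ on each member of $T$ and weight $\omega$ on $j$. Initially $A=A_0$, $T=\{1,\dots,r-1\}$, $j=0$ and $\omega=1$. This is the uniform prior.

Let $\tau=\tau(A)$ be the first even round with $U_\tau\le A$. The level will never increase, so $\tau$ will never decrease. Note that $U_t>A$ for all $t<\tau$.

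Call the offer $(\alpha i/r)\mathbf 1$ *message $i$*. Its size is less than $\alpha$.

> ODD ROUND $t<\tau$: Agent $a$ draws a set $I\subset T$ of size $\lfloor\phi|T|\rfloor$ or $\lceil\phi|T|\rceil$, so that each member of $T$ is included with probability exactly $\phi$. It makes a *scheduled offer* that identifies $I$. The candidate accepts and the pool rejects.

A scheduled offer has size $A$, is tailored to $j$, and costs every ordinary type other than $j$ at least $(1-\eta/2)A$. The bundle $Av_j$ satisfies this cost condition strictly, and its nonzero entries are less than $\delta^{t-1}$. Small perturbations within its support therefore give a different scheduled offer for each $I$.

> EVEN ROUND $t<\tau$: If the preceding offer was scheduled and identified $I$, then each $i\in I$ sends message $i$. Each member of $T\setminus I$ sends a uniformly random message from $I$. After message $i$, the pool becomes $T\setminus I$ and the candidate becomes $i$, with weight $|I|$.
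>
> If the preceding offer was not scheduled, then all types in the support send message $j$, and the state is unchanged.
>
> In both cases, $a$ rejects the message.

> ROUND $\tau$: Disclosure takes place at level $A$.

It remains to specify the response to an unscheduled offer $x$ in an odd round $t<\tau$. Put $A'=A-\Delta$. Let $\ell$ be the loss of a pool member who rejects, if screening then continues at level $A'$. This number does not depend on the member, the pool or the candidate, because each draw selects a given member with probability exactly $\phi$.

> CASE 1: At most $K$ pool members have $q_i\cdot x<\ell$. These accept, and the other members reject. If $\omega>0$, let $\ell_j$ be the candidate's loss if it rejects, stays in the support, and screening continues at level $A'$. The candidate accepts if and only if $q_j\cdot x<\ell_j$.
>
> After a rejection, screening continues at level $A'$. The accepting members leave the pool, and $\omega$ becomes zero if the candidate was to accept.

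> CASE 2: More than $K$ pool members have $q_i\cdot x<\ell$. Each type $i$ accepts if and only if $q_i\cdot x<\sigma_t+(1-\eta_i)W_{t+1}$. Unless it is a surprise, a rejection is followed by disclosure at level $W_{t+1}$.

All the beliefs specified here follow Bayes' rule.

**Lemma 6** *Every state of the screening phase satisfies*
$$A\ge\alpha,\qquad|T|\ge s_0,\qquad K\le\phi|T|,\qquad\omega\le4\phi|T|,$$
*and*
$$(1-\eta)W_t\ge(1-\eta/2)A\quad\text{for all }t\le\tau(A).\tag{5}$$

**Proof:** We have $A_0\ge5\alpha/4$, and the level falls by at most $n\Delta/2=\alpha/4$ in total. So $A\ge\alpha$.

From one odd round of the phase to the next, the positive number $U_t-A$ falls by at least $1/(4n)-\Delta\ge1/(5n)$. So the phase has at most $J$ odd rounds. While $|T|\ge s_0$, we have $K\le\phi|T|$, and each pair of rounds removes at most $2\phi|T|$ members. Hence $|T|\ge(r-1)(1-2\phi)^J\ge s_0$ throughout.

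A candidate drawn from a pool of size $s$ has weight at most $2\phi s$. While it remains the candidate, the pool has size at least $s-2\phi s-nK/2\ge s/2$. The initial candidate has weight at most one. This gives the bound on $\omega$.

Finally, $U_{\tau-1}>A$ implies $u_\tau>(1-\eta)A-1/(2n)$. Since $\eta\le1/30$ and $1/n\le\eta A/4$,
$$(1-\eta)W_t\ge(1+\eta)u_\tau\ge(1-\eta^2)A-1/n\ge(1-\eta/2)A.\qquad\square$$

In particular $U_\tau\le A\le W_\tau$, so disclosure at level $A$ is well defined.

### 4.4 The Equilibrium Conditions

**Proof of Theorem 2:** The horizon is finite, so it suffices to rule out deviations at a single move. Section 4.2 dealt with the regimes and with disclosure. For the screening phase we use three facts, which hold at level $A$ when $a$ follows its strategy.

- (F1) *No type $i$ can achieve a loss below $(1-\eta_i)A$.* Every agreement reached without a surprise has size at least $A$. A rejection is not a surprise, since the pool is nonempty. Surprise offers are covered by Lemma 5 and (5).

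- (F2) *An ordinary type loses at least $(1-\eta/2)A$ if it makes a surprise offer, or if it is neither in the pool nor the candidate.* The first statement follows from Lemma 5 and (5). For the second, such a type never becomes the candidate. Every scheduled offer and every other type's disclosure offer costs it at least $(1-\eta/2)A$.

- (F3) *A pool member who follows its strategy loses at most $(1-3\eta/4)A$.* It reaches an agreement of size $A$ tailored to it, after at most $2/\phi+2\le4/\phi$ rounds in expectation. The expected shrinkage is therefore at most $2/(\phi n)\le\eta A/4$.

*Pool members.* By (F3), a pool member prefers to reject a scheduled offer. By (F2) and (F3), it prefers not to make a surprise offer. A member of $I$ who sends another member's message is then neither in the pool nor the candidate, so it does not gain. A member of $T\setminus I$ is indifferent among the messages in $I$, since its subsequent loss does not depend on the candidate.

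In Case 1, a member who is to reject compares $q_i\cdot x$ with $\ell$, so rejecting is optimal. A member who is to accept would leave the pool by rejecting. By (F2) and (F3), it would then lose at least $(1-\eta/2)A'\ge\ell$. So accepting is optimal.

In Case 2, rejecting gives every type $i$ the loss $\sigma_t+(1-\eta_i)W_{t+1}$, whether or not it stays in the support. So the prescribed responses are optimal for all types.

*The candidate.* Accepting a scheduled offer attains the bound in (F1). Repeating message $j$ in an even round $t<\tau$ gives the loss $\sigma_t+(1-\eta_j)A$, and the only alternative is a surprise. Recall that $\sigma_t\le\eta A/4$. For an ordinary candidate, (F2) shows that a surprise is worse. For type $0$, a surprise loses at least $u_t>(1-\eta)A\ge\sigma_t+(1-2\eta)A$.

In Case 1, dropping out of the support cannot reduce the candidate's loss from rejecting. Its options stay the same, except that its own disclosure offer in round $t+1$, if there is one, becomes a surprise. So the threshold $\ell_j$ gives optimal responses.

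*Agent $a$.* If $a$ follows its strategy from an odd round, then every type in the support reaches an agreement of size exactly $A$. Thus $a$ is indifferent among the draws $I$, and it prefers to reject messages. We must show that an unscheduled offer $x$ yields at most $A$.

In Case 1, every ordinary type that rejects yields $A'$. The accepting pool members and type $0$ have total weight at most $K+1$, and each yields at most $1$. An ordinary candidate has $\ell_j\le1/n+(1-\eta)A'$, so it accepts only if $|x|\le A'+2/n$. By Lemma 6, $a$'s expected utility is at most
$$A'+\frac{K+1}{s_0}+4\phi\cdot\frac2n\ \le\ A'+\frac\Delta2+\frac\Delta2=A .$$

In Case 2, more than $K$ pool members have $q_i\cdot x<\ell\le(1-3\eta/4)A$. In particular $|x|\le2A$. By Lemma 4, one of these members has $\langle\chi_i,x\rangle<A/8$, and so
$$|x|<(1-5\eta/8)A .$$
By Lemma 4 again, all but at most $K$ pool members have $\langle\chi_i,x\rangle>-A/8$. For them $q_i\cdot x<(1-\eta/2)A$, so they accept by (5). The probability of rejection is therefore at most $(K+\omega)/|T|\le5\phi$. Hence $a$'s expected utility is at most $(1-5\eta/8)A+5\phi\le A$.

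We have therefore constructed an equilibrium in which $a$ receives $A_0=\rho u_1$.

*Adding delay.* Let $t_0$ be the last odd round with $1-\delta^{t_0-1}\le u_1-A_0$. For $t\le t_0$,
$$\delta^{t-1}-\delta^{t_0-1}+A_0\le u_1-(1-\delta^{t-1})\le u_t.\tag{6}$$
In particular $u_{t_0}\ge A_0$, so $t_0<\tau(A_0)$ and $t_0<n-1$. By maximality, $1-\delta^{t_0-1}>(1-\rho)u_1-1/n\ge(1-\rho)u_1-\varepsilon$.

Before round $t_0$, let $a$ demand everything and let all types of $b$ send message $0$. All these offers are rejected. Screening starts from its initial state in round $t_0$. If $a$ makes any other offer earlier, screening starts at once, and the offer is treated as in Section 4.3.

Agent $a$ obtains $A_0$ by waiting and at most $A_0$ by deviating. By (6), every type of $b$ loses at most $u_t$ by waiting. It loses at least $u_t$ by making a surprise offer or by accepting $a$'s demand. So this too is an equilibrium. $\square$

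### 4.5 The Threshold

Let $G(\varepsilon,r,m)$ be the infimum of the ratio between a type's equilibrium utility and its agent's benchmark utility, where the latter is positive. The infimum is over all equilibria of all instances with uncertainty $\varepsilon$, at most $r$ types per agent and at most $m$ issues.

**Theorem 3** *Let $\varepsilon\to0$, with $r$ and $m$ varying arbitrarily, and let $H=\varepsilon\min\{m,\ln r\}$. Then $G\to1$ if and only if $H\to0$, and $G\to0$ if and only if $H\to\infty$.*

**Proof:** Complete information instances show that $G\le1$, and Theorem 1 gives $G\ge\exp(-7\varepsilon-28H)$. So $H\to0$ implies $G\to1$, and $G\to0$ implies $H\to\infty$.

By Theorem 2, $G\le\rho$ whenever
$$H\ge\frac C{\rho^2}\Big(\frac{1-\rho}\rho+\varepsilon\ln\frac1\varepsilon\Big).\tag{7}$$
If $H\to\infty$, then (7) eventually holds for every fixed $\rho$, so $G\to0$. If $H$ is bounded away from zero along a subsequence, then (7) eventually holds along it for some fixed $\rho<1$. So $G$ does not tend to one. $\square$

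Inequality (7) also gives rates. First, $G=O(H^{-1/3})$. Second, taking $1-\rho$ to be a small multiple of $H$ and using Theorem 1 gives $1-G=\Theta(H)$ in the range $C'\varepsilon\ln(1/\varepsilon)\le H\le1$, for an absolute constant $C'$.

## 5. Related Work

The model and the comparison of procedures are due to Fatima et al. (2006), who build on Ståhl (1972) and Rubinstein (1982). Inderst (2000) compares procedures under complete information without deadlines. Bac and Raff (1996) do so when a discount factor is private. Corollary 1 recovers approximate forms of two conclusions of Fatima et al., Pareto optimality and superiority to issue-by-issue negotiation, for every equilibrium when $H$ is small. Theorem 2 shows that neither extends to all equilibria when $H$ is large.

When private information is one-dimensional, equilibrium play can often be bounded using the complete information games of extreme types (Grossman & Perry, 1986; Watson, 1998). Ausubel, Cramton, and Deneckere (2002) survey this literature. Theorem 1 shares the method of bounding all continuation payoffs, which goes back to Shaked and Sutton (1984). The difference is that with many issues there need be no toughest type, since the type that is hardest to satisfy depends on the offer.

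Other small perturbations are known to upset the complete information solution. Examples are rare obstinate types (Abreu & Gul, 2000), perturbed higher-order beliefs (Weinstein & Yildiz, 2013), highly correlated values (Tsoy, 2018) and a smallest money unit (van Damme, Selten, & Winter, 1990). In Theorem 2, by contrast, offers are continuous, only one agent has private information, and it is common knowledge that its preferences are close to the reference.

Several papers obtain conclusions about all equilibria when offers are richer than single packages. Jackson, Sonnenschein, and Xing (2016) obtain efficiency when enough is known about the total surplus. Pęski (2022) obtains a unique outcome under one-sided uncertainty when the agents can propose mechanisms. Whitmeyer (2026) studies a seller who repeatedly offers menus over many goods, and shows that the outcome depends on how the number of goods compares with patience. His proofs also combine imitation between types with a statistic of the posterior. Our setting has alternating offers of single packages, and our guarantee is independent of both patience and the priors.

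Finally, several of our tools have antecedents. Lemma 1 adapts ideas from randomised paging (Fiat et al., 1991), online algorithms on hierarchical partitions (Bartal, Blum, Burch, & Tomkins, 1997) and nested convex body chasing (Bubeck et al., 2020). Lemma 4 is the standard argument behind the Johnson bound in coding theory. Section 4 attributes surprises to a weak type, as in Rubinstein (1985). It holds the uninformed agent to a schedule by the threat of a worse continuation, as in Ausubel and Deneckere (1989). It also alternates lotteries with messages, as in Aumann and Hart (2003).

## 6. Conclusions and Future Work

This paper studied the package deal for agents with additive utilities and independent types that are close to known reference weights. Its worst-case performance is governed by $H=\varepsilon\min\{m,\ln r\}$. When $H$ is small, every equilibrium gives each agent nearly its complete information utility or more. When $H$ is large, an agent can lose nearly everything that issue-by-issue negotiation would give it. So, if the number of types is unrestricted, a guarantee for $m$ bundled issues requires the weights to be known to a relative accuracy of order $1/m$.

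Several questions remain open. First, for large $H$ our bounds on $G$ are $e^{-O(H)}$ and $O(H^{-1/3})$, and we do not know the exact rate. Second, Theorem 2 uses a specially chosen type set, deadline and discount factor. It would be interesting to find the threshold when the weights are independent across issues. Third, we have not examined whether refinements that restrict beliefs after surprises would change the threshold.

## Appendix A. Summary of Notation

$m,\ n,\ r$  Numbers of issues, rounds and types.

$D_t,\ E_t$  Pie sizes in round $t$, and the amounts that perish after it.

$k^a,\ k^b$  Reference weights.

$\varepsilon,\ H$  The uncertainty, and $\varepsilon\min\{m,\ln r\}$.

$u_t$  Agent $a$'s complete information utility from round $t$.

$\mu_S,\ Z(S)$  Averaging distribution and effective size of a support $S$.

$F^q_t(\ell)$  Largest reference utility for $a$ in round $t$ at cost at most $\ell$ to weights $q$.

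$U_t,\ W_t$  Agent $a$'s complete information utilities against an ordinary type and against type $0$.

$A,\ T,\ j,\ \omega$  Level, pool, candidate and candidate's weight.

$\phi,\ \Delta,\ \tau$  Probability of being drawn, fall in the level in Case 1, and disclosure round.
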